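# Every-Round Stability in Matching Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-sided markets in which matched agents play unknown zero-sum games. Athanasopoulos and Dimitrakakis showed that an efficient optimistic algorithm drives the *average* matching instability of such a market to zero. We determine what it costs to control the instability in *every* round. With $\mathbf p$ and $\mathbf a$ agents on the two sides and at most $d$ actions per agent, the optimal bound holding simultaneously for all rounds $t$ is $\tilde\Theta(\mathbf p\mathbf a\sqrt{d/t})$. For bounded $d$, this exceeds the attainable average by a factor of $\sqrt{\max(\mathbf p,\mathbf a)}$, up to logarithms. Bandits and single zero-sum games with the same feedback have no such gap. There is also a computational barrier: unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner has an every-round bound $\mathrm{poly}(\mathbf p,\mathbf a)\,t^{-\alpha}$ for any $\alpha>0$, even when each agent has one action.

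## 1 Introduction

In a matching game, a platform pairs agents from two sides of a market, and each pair plays a game. Athanasopoulos and Dimitrakakis [1] introduced the problem of learning an equilibrium of such a market from bandit feedback. They measure an outcome by its *matching instability*, the least total subsidy that removes the incentives to leave it. They bound the sum of this quantity over time and ask for stronger forms of convergence.

A bound on the sum permits very unstable rounds arbitrarily late, and one such round may be enough for agents to leave the platform. We therefore ask for a vanishing bound that, with high probability, holds in all rounds at once. We find the best such bound up to logarithmic factors, and show that efficient algorithms cannot approach it unless $\mathsf{NP}=\mathsf{RP}$.

### 1.1 Related work

**Learning in two-sided matching.** Stability is due to Gale and Shapley [2], and its extension to partners who play a game is due to Jackson and Watts [3]. Jagadeesan et al. [4] introduced subsidies as a measure of regret, and [1] carried that measure over to games. Other work studies stable regret [5], the number of samples needed to identify a stable matching [6], and the number of unstable rounds [7]. These guarantees concern a total over time or a final recommendation.

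**Last-iterate learning.** Our criterion is the *uniform last-iterate* guarantee of Liu et al. [8]. They show that in multi-armed bandits, efficient elimination attains it at the optimal average rate, up to logarithms, while standard optimistic algorithms do not. For a single zero-sum game with observed actions, Hait et al. [9] obtained duality gap $\tilde O(d^2/\sqrt t)$ in every round. Zhang [10] improved this to the optimal $\tilde O(\sqrt{d/t})$ with an efficient algorithm. Fiegel et al. [11] separate last-iterate from average rates for uncoupled players who cannot see each other's actions. Our separations hold for a central learner that sees all actions and rewards.

The following example illustrates why markets behave differently. Appendix D makes it rigorous.

**Example 1.** There is one left agent $p$. It likes every right agent except $z$, but those agents appear indifferent between $p$ and staying single. Agent $z$ likes $p$, while $p$ appears indifferent between $z$ and staying single.

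It may turn out, very late, that all the others slightly prefer to stay single. The platform must then already know whether $p$ accepts $z$, so it has to keep trying the pair $(p,z)$. But at time $t$, each of the others might instead prefer $p$ by an undetectable margin of order $1/\sqrt t$. Trying $(p,z)$ then requires a total subsidy of order $\mathbf a/\sqrt t$. An algorithm judged on its average can postpone the trial until it is needed.

**Stable matching with ties.** Manlove et al. [12] used minimum maximal matchings to show that optimizing the size of a stable matching with ties is NP-hard. Our reduction uses a construction of that kind. We also use a quantitative version of the fact that a super-stable matching determines which agents are matched [13]. Finding *some* stable matching remains easy, and our learner is never asked for more. The new step is to show that an every-round guarantee forces it to find a hard one.

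### 1.2 Contributions

Assume $\mathbf p\le\mathbf a$, exchanging the sides if necessary.

**1) Algorithm:** We give an elimination algorithm with instability $\tilde O(\mathbf p\mathbf a\sqrt{d/t})$ in every round (Theorem 1).

**2) Statistical lower bound:** This rate is optimal in all parameters up to logarithmic factors (Theorem 2). By comparison, for bounded $d$, the algorithm of [1] has average instability $\tilde O(\mathbf p\sqrt{\mathbf a/T})$ over $T$ rounds.¹

**3) Computational lower bound:** Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner has any polynomial every-round rate (Theorem 3).

**Paper structure.** Sections 2 and 3 set up the problem. Section 4 describes the algorithm, Section 5 states the results, and Section 6 lists open questions. The proofs are in the Appendix.

¹ Theorem 1 of [1] states regret $\tilde O(\sqrt{T\mathbf{mkpa}})$ for $\mathbf m\times\mathbf k$ games. Its final Cauchy–Schwarz step takes the total number of plays to be $T$, whereas it can be $T\mathbf p$. We compare with the larger bound $\tilde O(\mathbf p\sqrt{T\mathbf{mka}})$ that the argument yields.

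## 2 Preliminaries and Notation

**Notation.** The left side $\mathcal P$ has $\mathbf p$ agents with $\mathbf m$ actions each. The right side $\mathcal A$ has $\mathbf a\ge\mathbf p$ agents with $\mathbf k$ actions each. The letter $u$ denotes an agent on either side. We put
$$d=\max(\mathbf m,\mathbf k),\qquad \Lambda=\mathbf p\mathbf a\sqrt d,\qquad \lambda_t=6+\ln(\Lambda t/\delta),$$
where $\delta\in(0,1)$ is a failure probability. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

### 2.1 Two-player zero-sum games

Each pair $(p,a)$ has a matrix $A_{p,a}\in[-1,1]^{\mathbf m\times\mathbf k}$. Under mixed strategies $x_p,x_a$, agent $p$ expects $x_p^\top A_{p,a}x_a$ and agent $a$ expects its negative. The value of the game is $V_{p,a}$ for $p$ and $V_{a,p}=-V_{p,a}$ for $a$. The duality gap
$$\mathrm{Gap}_{p,a}=\max_i(A_{p,a}x_a)_i-\min_j(x_p^\top A_{p,a})_j$$
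is at least $|x_p^\top A_{p,a}x_a-V_{p,a}|$. Our upper bound uses the following result.

**Fact 1** (Zhang [10, Theorem 1]). *Consider one $d\times d$ game, $d\ge2$, in which both sampled actions and an unbiased reward in $[-1,1]$ are observed. For every $\delta\in(0,1)$, there is an algorithm whose played strategies have duality gap $O(\sqrt{d/t}\,\ln^{3/2}(dt/\delta))$ for all $t\ge1$ simultaneously, with probability at least $1-\delta$.*

Duplicating actions extends this to $\mathbf m\times\mathbf k$ games, with $\max(d,2)$ in place of $d$.

### 2.2 Two-sided matching

Every agent $u$ has an outside option $o_u\in[-1,1]$. For a matching $M$, let $V_u(M)=V_{u,M(u)}$ if $u$ is matched, and $V_u(M)=o_u$ otherwise.

Call a vector $y=(y_u)$ *secure* if $y_u\ge o_u$ for all $u$ and no pair has both $V_{p,a}>y_p$ and $V_{a,p}>y_a$. A matching is *stable* if $(V_u(M))_u$ is secure. Stable matchings exist for arbitrary utilities, zero-sum or not [2]. The *subset instability* [4] of $M$ is
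$$\mathbf{SI}(M)=\min\Big\{\sum_u\big(y_u-V_u(M)\big):\ y\text{ secure},\ y_u\ge V_u(M)\ \forall u\Big\}.$$

## 3 Problem Setting

### 3.1 Learning Problem

In round $t$, a learner chooses a matching $M_t$ and strategies $X_t$ for the matched agents. These agents draw their actions independently. For each matched pair, the learner observes the two actions $i,j$ and a fresh reward with mean $A_{p,a}(i,j)$.

**Assumptions.**

- **A1.** The sizes and outside options are known, and the matrices are unknown.
- **A2.** The learner is centralized and may randomize.
- **A3.** Each matrix entry has a fixed reward distribution on $[-1,1]$.

Our lower bounds use rewards in $\{-1,1\}$, so they also hold in the sub-Gaussian model of [1].

### 3.2 Every-round guarantees

Let $U_u(M,X)$ be the expected payoff of $u$, equal to $o_u$ if $u$ is unmatched.

**Definition 1** (Matching instability [1]).
$$\mathbf{MI}(M,X)=\min\Big\{\sum_u\big(y_u-U_u(M,X)\big):\ y\text{ secure},\ y_u\ge\max\{V_u(M),U_u(M,X)\}\ \forall u\Big\}.$$

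Substituting $s_u=y_u-U_u(M,X)$ gives constraints (C1)–(C4) of [1].

**Definition 2** (Rate). Let $\varepsilon(t)$ be nonincreasing and tend to zero. A learner has *$\delta$-rate $\varepsilon$* if, in every market of the given size,
$$\Pr\big(\mathbf{MI}(M_t,X_t)\le\varepsilon(t)\text{ for all }t\ge1\big)\ge1-\delta .$$

**Proposition 1.** *Every outcome $(M,X)$ satisfies the following.*

1. $\mathbf{SI}(M)\le\mathbf{MI}(M,X)\le\mathbf{SI}(M)+\sum_{(p,a)\in M}\mathrm{Gap}_{p,a}$.
2. *For every agent, $\mathbf{SI}(M)\ge o_u-V_u(M)$. For every pair, $\mathbf{SI}(M)$ is at least the smaller of the two gains $V_{p,a}-V_p(M)$ and $V_{a,p}-V_a(M)$.*
3. $\mathbf{MI}(M,X)\le4\mathbf p$.

## 4 Elimination Algorithm

Elimination faces an obstacle in markets. A pair may belong to no nearly stable matching, so that it cannot be sampled safely, and yet it may block other matchings. We *freeze* such a pair: it is never played again, and both members value it optimistically from then on.

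Each pair $e=(p,a)$ runs its own copy of the algorithm of Fact 1, with failure probability $\delta/(4\mathbf{pa})$. The copy advances whenever $e$ is matched. Let $\hat V_e$ be the mean of the rewards of $e$ so far. We maintain an interval $I_e$ for $V_{p,a}$ and write
$$\overline V_{p,a}=\max I_e,\quad \underline V_{p,a}=\min I_e,\quad \overline V_{a,p}=-\min I_e,\quad \underline V_{a,p}=-\max I_e .$$
Define $\overline V_u(M)$ as we defined $V_u(M)$. The *blocking values* are $B=\underline V$ on active pairs and $B=\overline V$ on frozen pairs.

A matching $M$ is a *candidate* if $\overline V_u(M)\ge o_u$ for all $u$ and no pair has both
$$B_{p,a}>\overline V_p(M)\qquad\text{and}\qquad B_{a,p}>\overline V_a(M).$$

For $w\in(0,1]$, let $J(w)=\lceil C_0\,d\,w^{-2}(6+\ln(\Lambda/(\delta w)))^3\rceil$, where $C_0$ is a sufficiently large constant.

> **Algorithm 1** (Freeze-MG)
>
> 1. Make every pair active, with $I_e=[-1,1]$.
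> 2. For each $a\in\mathcal A$, independently draw $\upsilon_a$ uniformly from $[0,1]$ and set $\xi_a=\max(\upsilon_a,\mathbf p/\mathbf a)$.
> 3. For phases $\ell=0,1,2,\dots$, with $w_\ell=2^{-\ell}$:
>    - Let $\mathcal C_\ell$ be the set of candidates at the start of the phase. For $\ell=0$, use all matchings instead.
>    - Play any member of $\mathcal C_\ell$ for $4^\ell$ rounds.
>    - For each active pair $e=(p,a)$, look for a member of $\mathcal C_\ell$ containing $e$. If there is none, freeze $e$. Otherwise play it for $J(\xi_aw_\ell)$ rounds, and intersect $I_e$ with $[\hat V_e-\xi_aw_\ell/2,\ \hat V_e+\xi_aw_\ell/2]$. If the intersection is empty, keep $I_e$.

The random precisions $\xi_a$ matter in unbalanced markets. As in Example 1, many unmatched agents may each need a tiny subsidy. Measuring a random few very precisely detects this situation cheaply.

## 5 Results

**Theorem 1.** *For every $\delta\in(0,1)$, Algorithm 1 has $\delta$-rate*
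$$\varepsilon(t)=C\,\mathbf p\mathbf a\sqrt{d/t}\;\lambda_t^3,$$
*where $C$ is an absolute constant. On the same event, the sum of the duality gaps of the pairs matched in round $t$ is at most $\varepsilon(t)$.*

Thus the played strategies form approximate Nash equilibria, in addition to having approximately the right values.

**Theorem 2.** *Let $\mathbf a\ge2$ and $L=\lceil2\log_2\Lambda\rceil$. Suppose that a learner has $\delta$-rate $\varepsilon$ with $\delta\le1/(100L)$. Then for every integer $s\ge\Lambda^2$, there is a round $t\in[s,\Lambda^3s]$ with*
$$\varepsilon(t)>\frac{10^{-11}}{L^3}\,\mathbf p\mathbf a\sqrt{d/t}.$$
*If $\mathbf p\ge1000L$, it suffices that $\delta\le1/100$.*

Taking $s=\Lambda^2$ shows that Theorem 1 is tight up to logarithmic factors. Since $s$ is arbitrary, a long warm-up period does not help.

Call a learner *polynomial-time* if, on $\pm1$ rewards, it computes its first $t$ outcomes in randomized time polynomial in $t$, the numbers of agents and actions, and the length of its input.

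**Theorem 3.** *Fix $C,\alpha>0$. If a polynomial-time learner has $\frac1{100}$-rate $C(\mathbf{pa})^Ct^{-\alpha}$ on all markets with $\mathbf m=\mathbf k=1$ and $\mathbf p=\mathbf a$, then $\mathsf{NP}=\mathsf{RP}$.*

The expensive step of Algorithm 1 is the NP search for a candidate containing a given pair. Theorem 3 shows that this difficulty belongs to the learning problem itself.

Both lower bounds rest on Lemma 6. Suppose that a small perturbation of the market would make a borderline agent $z$ decisive. The lemma shows that the learner must then keep visiting matchings in which $z$ can be tried. For Theorem 3, finding a nearly stable matching of this kind is NP-hard. For Theorem 2, it requires choosing a route through $\tilde\Omega(\mathbf p)$ forks, and a nearly stable matching can test only one fork per round.

## 6 Conclusion and Future Work

Requiring near-stability in every round changes both the statistical and the computational complexity of learning in matching games. Our hard markets rely on near-ties, and our lower bounds concern all realized matchings rather than the expected instability in a fixed round. It would be useful to identify natural classes of markets with efficient every-round guarantees. The corresponding questions for markets with transfers are also left open.

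## References

[1] A. Athanasopoulos and C. Dimitrakakis. Learning in matching games with bandit feedback. arXiv:2506.03802, 2025.

[2] D. Gale and L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.

[3] M. Jackson and A. Watts. Social games: Matching and the play of finitely repeated games. *Games Econ. Behav.*, 2010.

[4] M. Jagadeesan, A. Wei, Y. Wang, M. Jordan and J. Steinhardt. Learning equilibria in matching markets from bandit feedback. arXiv:2108.08843, 2021.

[5] L. Liu, H. Mania and M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

[6] H. Hosseini, S. Roy and D. Zhang. Putting Gale & Shapley to work: Guaranteeing stability through learning. arXiv:2410.04376, 2024.

[7] S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.

[8] J. Liu, Y. Li, R. Wang and L. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.

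[9] S. Hait, P. Li, H. Luo and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.

[10] Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

[11] C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087.

[12] D. Manlove, R. Irving, K. Iwama, S. Miyazaki and Y. Morita. Hard variants of stable marriage. *Theoret. Comput. Sci.*, 2002.

[13] R. Irving, D. Manlove and S. Scott. The hospitals/residents problem with ties. *SWAT*, 2000.

[14] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] M. Yannakakis and F. Gavril. Edge dominating sets in graphs. *SIAM J. Appl. Math.*, 1980.

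## Appendix Outline

- **Appendix A** proves Proposition 1.
- **Appendix B** proves Theorem 1.
- **Appendix C** develops the tools for the lower bounds.
- **Appendices D and E** prove Theorems 2 and 3.

## A Proof of Proposition 1

• *Part 1.* Since the games are zero-sum, $\sum_uU_u(M,X)=\sum_uV_u(M)$. The two minimizations therefore have the same objective, and $\mathbf{MI}$ has more constraints. Conversely, if $y$ is feasible for $\mathbf{SI}$, then $\max(y,U)$ is feasible for $\mathbf{MI}$. The extra cost is at most $\sum_{(p,a)\in M}|U_p-V_{p,a}|$, which is at most the sum of the gaps.

• *Part 2.* Every term $y_u-V_u(M)$ is nonnegative. A secure vector has $y_u\ge o_u$, and for every pair it has $y_p\ge V_{p,a}$ or $y_a\ge V_{a,p}$.

• *Part 3.* Take $y_u=1$ for left agents and matched right agents, and $y_u=o_u$ for the rest. ∎

## B Proof of Theorem 1

**Lemma 1.** *With probability at least $1-\delta/2$, the following holds for all pairs $e=(p,a)$, all $w\in(0,1]$ and all $j\ge J(w)$. The gap in the $j$-th play of $e$ is at most $w/2$, and after that play $|\hat V_e-V_{p,a}|\le w/2$.*

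*Proof.* By Fact 1, with probability at least $1-\delta/4$, the $j$-th gap of every pair is $O(\sqrt{d/j}\,\lambda_j^{3/2})$ for all $j$. Averaging, the mean of the first $j$ expected payoffs is within $O(\sqrt{d/j}\,\lambda_j^{3/2})$ of $V_{p,a}$.

Apply the Azuma–Hoeffding inequality to each $e$ and $j$, with failure probability $\delta/(8\mathbf{pa}j^2)$. With probability at least $1-\delta/4$, every empirical mean is within $O(\sqrt{\lambda_j/j})$ of the mean of the expected payoffs. These bounds decrease in $j$, and their sum is at most $w/2$ at $j=J(w)$ when $C_0$ is large. ∎

Call this event $\mathcal E$. On $\mathcal E$, every interval always contains its true value.

**Lemma 2.** *The sets $\mathcal C_\ell$ are nonempty and nested. Every member of $\mathcal C_\ell$ consists of pairs that are active at the start of phase $\ell$.*

*Proof.* A stable matching for the utilities $\overline V$ is a candidate, because $B\le\overline V$.

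Intervals only shrink, so $\overline V$ never increases. A blocking value never decreases: it equals $\underline V$ while the pair is active, jumps to $\overline V$ at freezing, and is constant afterwards. Hence $\mathcal C_{\ell+1}\subseteq\mathcal C_\ell$. A pair frozen in phase $\ell$ lies in no member of $\mathcal C_\ell$, and so in no later candidate. ∎

### B.1 Per-round instability

For $y\in\mathbb R^{\mathcal P}$, define
$$g_a(y)=\max\big(\{0\}\cup\{V_{a,p}-o_a:\ V_{p,a}>y_p\}\big).$$
This is the subsidy that an unmatched agent $a$ needs when the left side receives $y$. The next lemma is a weighted form of the ε-net argument [14].

**Lemma 3.** *With probability at least $1-\delta/2$, both statements below hold.*

1. $\mathbf p\sum_a\xi_a^{-2}\le\mathbf a^2(4+\ln(4/\delta))$.
2. *For all $\ell\ge1$ and all $y$, with $w=w_{\ell-1}$: if at most $\mathbf p$ agents have $g_a(y)>\xi_aw$, then*
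$$\sum_a\min(g_a(y),w)\le w\big(3\mathbf p+2\mathbf p\ln(\mathbf a+1)+2\ln(8\ell^2/\delta)\big).\tag{1}$$

*Proof.* • *Statement 1.* Integration gives $\mathbb E\,\xi_a^{-2}\le2\mathbf a/\mathbf p$. The independent variables $Y_a=(\mathbf p/\mathbf a)^2\xi_a^{-2}$ lie in $[0,1]$ and have total mean at most $2\mathbf p$. Thus $\mathbb E\exp(\sum_aY_a)\le\exp(4\mathbf p)$. By Markov's inequality, $\sum_aY_a\le4\mathbf p+\ln(4/\delta)$ with probability at least $1-\delta/4$, which implies the statement.

• *Statement 2.* The vector $g(y)$ depends only on the sets $\{a:V_{p,a}>y_p\}$. It therefore takes at most $(\mathbf a+1)^{\mathbf p}$ values, and these do not depend on $\xi$.

Fix $\ell$ and one value $g$ violating (1). Let $Z$ count the agents with $g_a>\xi_aw$. These events are independent, and have probability at least $\min(g_a/w,1)-\mathbf p/\mathbf a$. Hence
$$\mathbb EZ\ge2\mathbf p+2\mathbf p\ln(\mathbf a+1)+2\ln(8\ell^2/\delta),$$
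and
$$\Pr(Z\le\mathbf p)\le\exp(\mathbf p)\,\mathbb E\exp(-Z)\le\exp(\mathbf p-\mathbb EZ/2)\le(\mathbf a+1)^{-\mathbf p}\frac{\delta}{8\ell^2}.$$
The sum over $g$ and $\ell$ is at most $\delta/4$. ∎

**Lemma 4.** *On $\mathcal E$ and the event of Lemma 3, every round $t$ of phase $\ell$ has matching instability and total duality gap $O(\mathbf p\lambda_tw_\ell)$.*

*Proof.* For $\ell=0$, use Proposition 1(3) and the fact that gaps are at most 2. Let $\ell\ge1$, $w=w_{\ell-1}$ and $M\in\mathcal C_\ell$. We use the intervals at the start of the phase. An active pair $(p,a)$ then has an interval of length at most $\xi_aw$. So every pair, active or frozen, satisfies
$$B_{p,a}\ge V_{p,a}-\xi_aw,\qquad B_{a,p}\ge V_{a,p}-\xi_aw.\tag{2}$$

• *Constructing the subsidies.* Put $y_u=\overline V_u(M)+w$ for left agents and matched right agents. For unmatched right agents, put $y_a=o_a+g_a$, where $g_a=g_a((y_p)_{p\in\mathcal P})$. Then $y_u\ge\max(o_u,V_u(M))$ for all $u$.

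• *Feasibility.* Suppose $V_{p,a}>y_p$. By (2), $B_{p,a}>\overline V_p(M)$. Since $M$ is a candidate, $B_{a,p}\le\overline V_a(M)$, and so
$$V_{a,p}\le\overline V_a(M)+\xi_aw.\tag{3}$$
If $a$ is matched, this gives $V_{a,p}\le y_a$. If $a$ is unmatched, the same holds by the definition of $g_a$. Thus $y$ is secure.

• *Cost.* By Lemma 2, the pairs of $M$ are active. Left agents and matched right agents therefore cost at most $2w$ each.

By (3), every unmatched right agent has $g_a\le\xi_aw\le w$. At most $\mathbf p$ right agents are matched, so (1) bounds the total cost of the unmatched ones. Since $t>4^{\ell-1}$, we obtain $\mathbf{SI}(M)=O(\mathbf p\lambda_tw)$.

Finally, each pair of $M$ has already been played at least $J(\xi_aw)$ times, so its gap is at most $w/2$. Apply Proposition 1(1). ∎

### B.2 Main theorem

The two events hold together with probability at least $1-\delta$. Let $t$ lie in phase $\ell$. Then $\ell=O(\lambda_t)$, and $\xi_a\ge1/\mathbf a$ for all $a$. Lemma 3(1) gives
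$$t\le\sum_{i=0}^{\ell}\Big(4^i+\mathbf p\sum_aJ(\xi_aw_i)\Big)=O\big(\mathbf a^2d\,\lambda_t^4\,w_\ell^{-2}\big).$$
Hence $w_\ell=O(\mathbf a\lambda_t^2\sqrt{d/t})$. Lemma 4 completes the proof. ∎

## C Tools for the lower bounds

From now on, rewards lie in $\{-1,1\}$. We use Proposition 1(1) and (2) without further mention.

The *transcript stopped at $\sigma$* consists of all rounds before $\sigma$ and the outcome chosen in round $\sigma$, without that round's actions and rewards. Our stopping times are bounded, and whether $\sigma=t$ is known once $M_t$ is chosen. The following lemma is standard; see [15, Chapter 15].

**Lemma 5.** *Take two markets with the same sizes and outside options, and with entries in $[-7/8,7/8]$. Their stopped transcripts have total variation distance at most $2\sqrt{\mathbb E\sum\Delta^2}$. The sum runs over the observed rewards, $\Delta$ is the difference between the two means of a reward, and the expectation is in the first market.*

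*Proof.* Rewards with means $\mu,\mu'$ have Kullback–Leibler divergence at most $(\mu-\mu')^2/(1-\mu'^2)\le5\Delta^2$. Apply the chain rule and Pinsker's inequality. ∎

### C.1 Forced visits

Fix $\mathcal P_0\subseteq\mathcal P$ and $z\in\mathcal A$. Call a matching *open* if some agent of $\mathcal P_0$ is unmatched or matched to $z$. A market with entries in $[-3/4,3/4]$ is *gated* if:

- $o_p=-1/2$ for all $p\in\mathcal P$, and $o_z=0$;
- $A_{p,z}\equiv-1/2$ for $p\in\mathcal P_0$;
- $A_{p,a}\equiv-3/4$ for $p\notin\mathcal P_0$ and all $a$;
- some open stable matching $M^\star$ leaves $z$ unmatched.

We call a pair with matrix identically $-3/4$ *forbidden*. A matching containing such a pair has $\mathbf{SI}\ge1/4$.

**Lemma 6.** *Let a learner have $\frac1{100}$-rate $\varepsilon$. Let $1\le t_0<t_1$ be integers with $\varepsilon(t_1)<1/(100\sqrt{t_0})$, and let $\tau$ be the first round after $t_0$ whose matching is open. In every gated market, $\Pr(\tau\le t_1)\ge0.9$.*

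*Proof.* Put $\eta=1/(100\sqrt{t_0})$ and $\zeta=1/(100\sqrt{\mathbf pt_1})$.

• *Step 1: Two nearby markets.* Consider a pair $(p,a)\notin M^\star$ with $p\in\mathcal P_0$ and $a\ne z$. If $V_{p,a}\le V_p(M^\star)$, subtract $\zeta$ from all its entries and call it *left-inferior*. Otherwise stability gives $V_{a,p}\le V_a(M^\star)$; add $\zeta$ to all its entries and call it *right-inferior*. The agent on the named side now values the pair at least $\zeta$ below its utility in $M^\star$.

Next set $A_{p,z}\equiv-1/2\pm\eta$ for all $p\in\mathcal P_0$. Call the resulting markets $\mathcal G^\pm$ and their laws $P^\pm$.

• *Step 2: In $\mathcal G^\pm$, every matching $M$ with $\mathbf{SI}(M)<\zeta$ is open.* Suppose that $M$ is not open. Let $S$ be the set of agents in $\mathcal P_0$ whose pair in $M$ is right-inferior.

Choose $p_0\in\mathcal P_0$ unmatched in $M^\star$. Its pair in $M$ is not left-inferior, since $p_0$ would then be at least $\zeta$ below its outside option. So $p_0\in S$.

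Now take any $p\in S$ and put $a=M(p)$. Agent $a$ is matched in $M^\star$, since otherwise it would be at least $\zeta$ below its outside option. Its partner $p'=M^\star(a)$ lies in $\mathcal P_0$, because $M^\star$ has no forbidden pair. The pair of $p'$ in $M$ is not in $M^\star$. It is not left-inferior either, since both members of $(p',a)$ would then gain at least $\zeta$. Hence $p'\in S$.

The map $p\mapsto p'$ injects $S$ into $S\setminus\{p_0\}$, a contradiction.

• *Step 3: A late first visit fails.* Choose $t_2>t_1$ with $\varepsilon(t_2)<\zeta$. By Step 2, $P^+(\tau>t_2)\le0.01$.

Split the event $\{t_1<\tau\le t_2\}$ into $F_1$, on which $M_\tau$ matches $z$ to an agent of $\mathcal P_0$, and the remainder $F_2$. On both, $\varepsilon(\tau)<\eta$.

In $\mathcal G^-$, the event $F_1$ puts the partner of $z$ at $\eta$ below its outside option. So $P^-(F_1)\le0.01$.

On $F_2$, either $z$ is in a forbidden pair, or $z$ and an agent of $\mathcal P_0$ are both unmatched. In $\mathcal G^+$, those two agents would gain $1/2-\eta$ and $\eta$ by matching. So $P^+(F_2)\le0.01$.

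Before round $\tau$, at most $t_0$ rewards come from $\mathcal P_0\times\{z\}$. Lemma 5, stopped at $\min(\tau,t_2)$, gives $|P^+(F_1)-P^-(F_1)|\le4\eta\sqrt{t_0}=0.04$. Altogether, $P^+(\tau>t_1)\le0.07$.

• *Step 4: Back to the original market.* Stop at $\min(\tau,t_1)$. By Lemma 5, the transcripts in the original market and in $\mathcal G^+$ are at distance at most
$$2\sqrt{t_0\eta^2+\mathbf pt_1\zeta^2}<0.03 .$$
Hence $\Pr(\tau>t_1)\le0.1$. ∎

### C.2 Hiding the value of a game

For $w\in(0,1/8]$, we define two random matrices *at scale $w$*. A *neutral* matrix has value $0$. A *tempting* matrix has value $-w$, so it gives the right agent $w$.

- If $\mathbf k\ge\mathbf m$, the neutral matrix is zero. The tempting matrix is zero except for one uniformly random column, which equals $-w$.
- If $\mathbf m>\mathbf k$, the tempting matrix is identically $-w$. The neutral matrix equals $-w$ except for one uniformly random row, which is zero.

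**Lemma 7.** *Suppose that a set of pairs shares one matrix, drawn independently of the rest of the market, and that a stopped transcript always contains at most $n$ rewards from these pairs. Changing the matrix from neutral to tempting changes the law of the transcript by at most $2w\sqrt{n/d}$ in total variation.*

*Proof.* Condition on the rest of the market. One alternative is a constant matrix. The other differs from it by $w$ on one of $d$ lines, chosen uniformly. Let $N_j$ count the rewards observed on line $j$, and take expectations under the constant matrix. By convexity, Lemma 5 and Cauchy–Schwarz, the distance is at most $\frac1d\sum_j2w\sqrt{\mathbb EN_j}\le2w\sqrt{n/d}$. ∎

## D Proof of Theorem 2

Suppose, for a contradiction, that
$$\varepsilon(t)\le\frac{10^{-11}\Lambda}{L^3\sqrt t}\qquad\text{for all }t\in[s,\Lambda^3s].\tag{4}$$
Put $t_\ell=2^\ell\mathbf ps$ for $0\le\ell\le L$, and $W_\ell=(t_{\ell-1},t_\ell]$ for $\ell\ge1$. Since $\Lambda^2\le2^L\le2\Lambda^2$ and $2\mathbf p\le\Lambda$, we have $t_L\le\Lambda^3s$. Then (4) gives
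$$\varepsilon(s)<\frac18,\qquad \varepsilon(t_L)<\frac1{100\sqrt{t_0}},\qquad \varepsilon(t)<\frac{2\cdot10^{-11}\Lambda}{L^3\sqrt{t_\ell}}\quad(t\in W_\ell).\tag{5}$$
Let $\tau$ be the first open round after $t_0$. By Lemma 6, every gated market has $\Pr(\tau\le t_L)\ge0.9$.

### D.1 The main case: $\mathbf p\ge1000L$

This case uses only $\delta\le1/100$. Set
$$h=\Big\lfloor\frac{\mathbf p}{1000L}\Big\rfloor,\quad H=hL,\quad r=400H,\quad q=\Big\lfloor\frac{\mathbf a}{2r}\Big\rfloor,\quad \omega_\ell=\frac h{400L}\sqrt{\frac d{t_\ell}} .$$
Then $h,q\ge1$ and $\omega_\ell\le1/8$. Also $h\ge\mathbf p/(2000L)$ and $hq\ge\mathbf a/(1600L)$.

• *Step 1: The market.* There are $H$ stages, divided into $L$ segments of $h$ stages each. The set $\mathcal P_0$ consists of *choosers* $c_1,\dots,c_{H+1}$ and *branch agents* $b_{i,0},b_{i,1}$ for $i\le H$. The successors of $c_i$, for $i\le H$, are $b_{i,0}$ and $b_{i,1}$. The successor of each of those is $c_{i+1}$.

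Every $u\in\mathcal P_0\setminus\{c_1\}$ has a *home* $u'\in\mathcal A$, with outside option $-1/2$. The right side also contains $z$ and $r$ disjoint *blocks* of $q$ agents each. Right agents other than homes have outside option $0$, and left agents have outside option $-1/2$. These agents fit, since $3H+1\le\mathbf p$ and $3H+1+rq\le\mathbf a$.

| Pair | Matrix (payoff to the left agent) |
|---|---|
| $u$ and its own home | constant $1/4$ |
| a branch agent and a block member | neutral or tempting |
| $u$ and the home of a successor | constant $-1/4$ |
| $u\in\mathcal P_0$ and $z$ | constant $-1/2$ |
| any other pair | constant $-3/4$ |

A *probe* consists of the $q$ pairs between one branch agent and one block. These pairs share one matrix. In each stage, one of the $2r$ probes is chosen uniformly to be tempting, and the others are neutral. Probes in segment $\ell$ use scale $\omega_\ell$. All random choices are independent.

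A *chain* is a sequence of agents starting at $c_1$ in which each agent after the first is a successor of the previous one, and the previous one is matched to its home.

• *Step 2: Every realization is gated.* Let $M^\star$ contain the chain from $c_1$ to $c_{H+1}$ that avoids the tempting branch in every stage. Leave $c_{H+1}$ unmatched, and match the other agents of $\mathcal P_0$ to their homes. Every agent receives at least its outside option.

Agents at home have their best value. An agent on the chain can strictly prefer only its own home or, if it is a branch agent, a block member. Its home currently receives $1/4$ and would receive $-1/4$. A block member would receive $0$, which is no gain. Thus $M^\star$ is stable and open, and it leaves $z$ unmatched.

• *Step 3: Nearly stable matchings.* Suppose $\mathbf{SI}(M)<1/8$, so that $M$ has no forbidden pair. Call an agent of $\mathcal P_0$ *away* if it is not matched to its own home. In particular, $c_1$ is away.

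If $u\ne c_1$ is away, its home must be matched, since otherwise both would gain at least $1/4$. The home's partner is a predecessor of $u$, which is also away. Tracing backwards, every away agent lies on a chain. Each agent has at most one partner, so the away agents form a single chain. Only its last agent can be matched to a block member. Hence $M$ plays at most one probe.

If $M$ is also open, the last agent $u$ has utility $-1/2$. Suppose that $u$ had a successor $v$. Then $v$ would be at home, and the members of $(u,v')$ would gain $1/4$ and $1/2$. So $u=c_{H+1}$. The chain therefore selects one branch in every stage, and all block members are unmatched.

Call a stage *wrong* if the selected branch has the tempting probe. Let $y$ attain $\mathbf{SI}(M)$. A selected branch agent $b$ has utility $-1/4$, so $y_b<-1/8\le-\omega_\ell$. In a wrong stage of segment $\ell$, every member $a$ of the tempting block therefore needs $y_a\ge\omega_\ell$. Consequently,
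$$\mathbf{SI}(M)\ge q\,\omega_\ell\cdot\#\{\text{distinct tempting blocks of wrong stages in segment }\ell\}.\tag{6}$$

• *Step 4: The learner must beat random guessing.* We score the stages separately, as in Assouad's method. For segment $\ell$, put $n_\ell=16t_\ell/h$. Call one of its stages *light* if that stage's probes are played at most $n_\ell$ times in total before round $\tau$.

Let $\beta_i=1$ if $M_\tau$ matches $c_i$ to $b'_{i,1}$, and $\beta_i=0$ otherwise. For stage $i$ of segment $\ell$, set $S_i=0$ unless $\tau\in W_\ell$ and $i$ is light. In that case, set $S_i=-1$ if branch $\beta_i$ has the tempting probe, and $S_i=1$ otherwise. At most one segment has nonzero scores, so $\sum_iS_i\ge-h$.

Say that two stages *collide* if they have the same tempting block. A segment has at most $h^2/(2r)$ colliding pairs in expectation. By Markov's inequality, with probability at least $1-4hL/r=0.99$, every segment has at most $h/8$ colliding pairs.

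Let $G$ be the event that this collision bound holds, the learner meets its rate, and $\tau\le t_L$. Then $\Pr(G)\ge0.88$. Work on $G$, and let $\ell$ satisfy $\tau\in W_\ell$.

By (5) and Step 3, each round from $s$ onwards plays at most one probe. So there are at most $\mathbf ps+t_\ell\le2t_\ell$ probe plays before $\tau$. Hence all but at most $h/8$ stages of segment $\ell$ are light.

If more than $h/4$ stages of this segment were wrong, they would have at least $h/8$ distinct tempting blocks. Then (6) would give
$$\mathbf{SI}(M_\tau)\ge\frac{hq\,\omega_\ell}8\ge\frac{\mathbf a}{12800L}\cdot\frac{\mathbf p}{800000L^2}\sqrt{\frac d{t_\ell}}>\frac{9\cdot10^{-11}\Lambda}{L^3\sqrt{t_\ell}},$$
contrary to (5). Thus $\sum_iS_i\ge7h/8-2(h/4)=3h/8$ on $G$, and
$$\mathbb E\sum_iS_i\ge0.88\cdot\frac{3h}8-0.12h=0.21h.\tag{7}$$

• *Step 5: Light stages reveal too little.* Fix a stage $i$ in segment $\ell$, and condition on all matrices outside this stage. Let $P_e$ be the law given that its probe $e$ is the tempting one. Let $P_\varnothing$ be the law when all its probes are neutral. Put
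$$\gamma=\frac1{100L},\qquad n'=\frac{4t_\ell}{h^2},\qquad\text{so that}\qquad \frac{n_\ell}{n'}=\gamma r,\qquad 2\omega_\ell\sqrt{n'/d}=\gamma .$$

Let $\sigma$ be the minimum of $\tau$, $t_\ell$, and the first round whose matching takes the number of probe plays in stage $i$ above $n_\ell$. Let $\sigma_e$ be the minimum of $\sigma$ and the first round whose matching takes the number of plays of $e$ above $n'$. On every run, at most $n_\ell/n'=\gamma r$ probes have $\sigma_e<\sigma$.

Define $\phi=2\beta_i-1$ if $t_{\ell-1}<\tau=\sigma$, and $\phi=0$ otherwise. Then $S_i=\phi$ when the tempting probe is in branch $0$, and $S_i=-\phi$ when it is in branch $1$.

The transcript stopped at $\sigma_e$ determines both $\phi\,\mathbf 1\{\sigma_e=\sigma\}$ and the event $\{\sigma_e<\sigma\}$. By Lemma 7, its laws under $P_e$ and $P_\varnothing$ are within $\gamma$. Therefore
$$|\mathbb E_e\phi-\mathbb E_\varnothing\phi|\le2\gamma+P_e(\sigma_e<\sigma)+P_\varnothing(\sigma_e<\sigma)\le3\gamma+2P_\varnothing(\sigma_e<\sigma).$$
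Average over the $2r$ probes, with sign $+$ on branch $0$ and $-$ on branch $1$. The terms $\mathbb E_\varnothing\phi$ cancel, leaving
$$\mathbb ES_i\le3\gamma+\frac{2\gamma r}{2r}=4\gamma .$$
Summing over the stages gives $\mathbb E\sum_iS_i\le4\gamma H=0.04h$, which contradicts (7).

### D.2 The remaining cases

Here $\delta\le1/(100L)$. All left agents have outside option $-1/2$, and all unspecified pairs are forbidden.

• *Case $\mathbf p<1000L$ and $\mathbf a>L$.* This is the market of Example 1. Take $\mathcal P_0=\{p_0\}$ and $A_{p_0,z}\equiv-1/2$, and give all right agents outside option $0$. Form $L$ blocks in $\mathcal A\setminus\{z\}$, each of size $q=\lfloor(\mathbf a-1)/L\rfloor\ge\mathbf a/(2L)$. The pairs between $p_0$ and block $\ell$ share an independent neutral matrix at scale $\omega_\ell=\sqrt{d/t_\ell}/(4L)$.

The empty matching is stable, so the market is gated. Hence $\Pr(\tau\in W_\ell)\ge0.9/L$ for some $\ell$. Make that block's matrix tempting. By Lemma 7, stopped at $t_\ell$, the probability remains at least $0.4/L>\delta$.

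In the new market, an open matching with $\mathbf{SI}<1/8$ requires a subsidy of at least $\omega_\ell$ for each member of block $\ell$, as in (6). Its instability is therefore at least
$$q\,\omega_\ell\ge\frac{\mathbf a\sqrt d}{8L^2\sqrt{t_\ell}}\ge\frac{\Lambda}{8000L^3\sqrt{t_\ell}}.$$
By (5), the learner violates its rate with probability greater than $\delta$, a contradiction.

• *Case $\mathbf a\le L$.* Put $w=\frac14\sqrt{d/s}\le\frac18$, and give all right agents outside option $w/2$. Let one pair be neutral or tempting at scale $w$.

If the pair is neutral, every matching containing it has $\mathbf{SI}\ge w/2$. If it is tempting, every matching omitting it has $\mathbf{SI}\ge w/2$. By Lemma 7, the two laws of $M_s$ are within $1/2$. So in one of the two cases, $\mathbf{SI}(M_s)\ge w/2$ with probability at least $1/4$. Therefore $\varepsilon(s)\ge\frac18\sqrt{d/s}\ge\Lambda/(8L^2\sqrt s)$, contradicting (4). ∎

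## E Proof of Theorem 3

Given a bipartite graph with sides $P,Q$ and edge set $E$, and an integer $K$, it is NP-complete to decide whether there is a maximal matching with at most $K$ edges [16]. We may assume $K<|P|$.

• *Step 1: The market.* Take $\mathcal P_0=P$. The right side consists of $Q$, a set of $|P|-K-1$ *spare* agents, and $z$. Pad the smaller side so that $\mathbf p=\mathbf a$. All outside options are $-1/2$, except $o_z=0$. The payoff to the left agent is:

- $1/4$ on the edges of $E$;
- $0$ between $P$ and the spares;
- $-1/2$ between $P$ and $z$;
- $-3/4$ on all other pairs.

• *Step 2: A yes-instance gives a gated market.* Take a maximal matching with at most $K$ edges. It leaves at least $|P|-K$ agents of $P$ uncovered. Match every spare to one of them, so that at least one remains unmatched.

Every agent receives at least its outside option. A left agent can strictly gain only with a spare or, if the agent is uncovered in the graph, with a neighbor in $Q$. Every spare is matched, and so is every such neighbor, by maximality. None of them would gain by switching. The matching is therefore stable and open, and it leaves $z$ unmatched.

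• *Step 3: A nearly stable open matching is a witness.* Let $M$ be open with $\mathbf{SI}(M)<1/4$. It has no forbidden pair. The matching $M\cap E$ is maximal, since both ends of an uncovered edge would gain at least $1/4$.

Since $M$ is open, some agent of $P$ has utility $-1/2$. That agent and any unmatched spare would both gain $1/2$, so all spares are matched, necessarily to agents of $P$. Hence
$$|M\cap E|\le|P|-1-(|P|-K-1)=K.$$

• *Step 4: The reduction.* Let $\varepsilon(t)=C(\mathbf{pa})^Ct^{-\alpha}$. Choose integers $t_0<t_1$, polynomial in the size of the graph, with $\varepsilon(t_0)<1/4$ and $\varepsilon(t_1)<1/(100\sqrt{t_0})$.

Simulate the learner on this market for $t_1$ rounds. The reward probabilities are dyadic, so this can be done exactly in randomized polynomial time. Accept if some $M_t\cap E$ is a maximal matching with at most $K$ edges.

A no-instance is never accepted. On a yes-instance, Lemma 6 gives an open round in $(t_0,t_1]$ with probability at least $0.9$. The learner meets its rate with probability at least $0.99$. By Step 3, we accept with probability at least $0.89$. Hence $\mathsf{NP}=\mathsf{RP}$. ∎
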